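\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,cite}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{requirement}{Requirement}
\newtheorem{datamodel}{Data Model}

\begin{document}
\title{Randomized Robust Subspace Recovery\\ from Nearly Minimal Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
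\maketitle

\begin{abstract}
This paper studies how small a data sketch can be if it must yield the exact subspace of a rank-$r$ matrix corrupted by outlying columns. When at least a constant fraction of the columns are outliers, the randomized designs of Rahmani and Atia use order $\mu^2r^2\log^2r$ observations, where $\mu$ is the row space coherence. Two polynomial-time algorithms that need less are presented. The first uses $\cO(\mu r^2\log r\log(2+\mu))$ observations, however ill-conditioned the inliers are. With row sampling, this holds in the original Gaussian outlier model and without column space incoherence. With random embedding, it holds for deterministic outliers that are independent with a constant margin; without a margin, a factor $\log r$ is still saved. The second algorithm works with fewer rows than the rank. If a constant fraction of the columns are inliers in general position and the outliers are weakly correlated with the other columns, it selects an exact basis from $\cO(r^{3/2}\log r)$ observations. Lower bounds show that each of the two sketch sizes is optimal up to one logarithmic factor.
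\end{abstract}

\begin{IEEEkeywords}
Robust PCA, Subspace Recovery, Sketching, Outlier Detection, Random Embedding, Row Sampling, Sample Complexity
\end{IEEEkeywords}

\section{Introduction}
Principal Component Analysis (PCA) summarizes a data set by the subspace that fits it best in the least-squares sense. One corrupted point can move that subspace arbitrarily, and robust PCA seeks the subspace of the uncorrupted points. We consider corruption of entire columns.

\begin{datamodel}
The matrix $\m D=[\m d_1\cdots\m d_{N_2}]\in\R^{N_1\times N_2}$ has the following structure.\\
1. $\m D=\m L+\m C$, where $\m L$ has rank $r$ and column space $\cU$.\\
2. $\m C$ has $K$ non-zero columns, the outliers. None lies in $\cU$, and $\m L$ vanishes at their positions.\\
3. The other $N_2'=N_2-K$ columns of $\m L$, the inliers, are non-zero.
\end{datamodel}

For large matrices, Rahmani and Atia \cite{RA} proposed to sample $m_1$ columns and multiply them by a matrix $\bPhi\in\R^{m_2\times N_1}$. In their Random Embedding Design (RED), $\bPhi$ is a random projection, and in their Random Row-sampling Design (RRD) it selects rows. From the $m_2\times m_1$ sketch alone, one has to name sampled columns whose span is $\cU$. As in \cite{RA}, the number of observations is $m_1m_2$; it does not include retrieving the named columns afterwards.

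Their main guarantees, \cite[Theorems 1 and 2]{RA}, allow most columns to be outliers. They spend $r$ rows of the sketch on the subspace and one more row on every sampled outlier, so the sketch is essentially square. We show when each of these two costs can be avoided.

\subsection{Notation and definitions}
Logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The letter $c$ denotes a sufficiently large constant, and $0<\delta<1/5$. The rank $r$ is known and arithmetic is exact. Vectors are \emph{independent modulo} a subspace if no non-trivial combination of them lies in it.

\begin{definition}
Let $\m L=\m U\m\Sigma\m V^T$ be a compact singular value decomposition. The numbers $\|\m V^T\m e_i\|^2$ are the leverage scores, and $\m L$ has coherence at most $\mu$ if they are all at most $\mu r/N_2$. We write
\[
p=N_2'/N_2,\qquad \kappa=\mu rK/N_2 .
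\]
\end{definition}
This $\mu$ is the parameter $\mu_v$ of \cite{RA}. Since $\mu\ge1/p$, it is large whenever inliers are rare. The column space parameter of \cite{RA} is $\eta_u=\sqrt{N_1}\max_{i,j}|\m U(i,j)|$.

\begin{definition}
A random matrix $\bPhi$ has the Johnson--Lindenstrauss (JL) property with a positive function $f$ if, for each fixed $\m v\neq \m 0$ and $\epsilon\in(0,1)$,
\begin{equation}\label{eq:JL}
\mathbb P\left(\big|\|\bPhi\m v\|^2-\|\m v\|^2\big|\ge\epsilon\|\m v\|^2\right)\le2e^{-m_2f(\epsilon)} .
\end{equation}
\end{definition}

\subsection{Summary of contributions}
Theorems 1 and 2 of \cite{RA} take $m_1\ge40\mu r\log(4r/\delta)$. They need $m_2$ of order at least $r+\kappa\log(r/\delta)$, and with RRD also $r\eta_u^2\log(r/\delta)$. Our results, collected in Table \ref{tab}, are as follows.

\noindent 1. With RED, the term $\kappa\log(r/\delta)$ drops to $\kappa+\log(1/\delta)$ for arbitrary independent outliers. It drops to $r\log(2+\kappa/r)+\log(1/\delta)$ if they are independent with a constant margin (Theorem \ref{thm:red}).

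\noindent 2. With RRD and the Gaussian outliers of \cite[Theorem 2]{RA}, the latter bound always applies and $\eta_u$ disappears (Theorem \ref{thm:rrd}). The sketch size becomes nearly linear in $\mu$ instead of quadratic.

\noindent 3. For well spread inliers and weakly correlated outliers, about $\sqrt{r/p}$ rows suffice (Theorem \ref{thm:sub}). The sketch need not preserve the rank of $\m L$, and the exponent of $r$ falls from $2$ to $3/2$.

\noindent 4. Theorems \ref{thm:low1} and \ref{thm:low2} give lower bounds that hold regardless of running time.

\begin{table}[t]
\centering
\caption{Order of the number of observations, for fixed $\delta$ and $K\ge N_2/2$.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Outlier model, design & \cite{RA} & This paper & Lower bound\\ \hline
Independent, RED & $\mu^2r^2\log^2r$ & $\mu^2r^2\log r$ & $\mu r^2\log r$\\ \hline
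Independent with constant margin, RED & $\mu^2r^2\log^2r$ & $\mu r^2\log r\,\log(2+\mu)$ & $\mu r^2\log r$\\ \hline
Gaussian, RRD & $\mu(\mu+\eta_u^2)r^2\log^2r$ & $\mu r^2\log r\,\log(2+\mu)$ & $\mu r^2\log r$\\ \hline
Weakly correlated (inliers in general position), RED & at least $(r/p)^2\log^2r$ & $(r/p)^{3/2}\log(r/p)$ & $r^{3/2}/p$\\ \hline
\end{tabular}
\end{table}

\section{Related Work}
\subsection{Robust PCA}
The field is surveyed in \cite{LM}. Outlier Pursuit \cite{XCS} tolerates arbitrary outliers, but only a fraction of order $1/(\mu r)$. For data in general position, Hardt and Moitra \cite{HM} recover the subspace when $p$ exceeds the ratio of $r$ to the ambient dimension, and Lerman and Zhang \cite{LZ} recently reached the boundary case with Tyler's estimator. On a sketch, these guarantees require $m_2\ge r/p$, hence order $(r/p)^2$ observations. Tensor lifting \cite{BCPV} passes this threshold for randomly perturbed outliers, but a lift of degree $\ell$ needs order $r^\ell$ inliers.

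The closest predecessor of Algorithm 1 is the test of Soltanolkotabi and Cand\`es \cite{SC}, which rejects a point whose representation by the others has large $\ell_1$-norm. Their Theorem 2.9 already shows that a dimension of order $r$ times a logarithm is enough when both inliers and outliers are uniformly random. For fixed inliers it needs a lower bound on an inradius, which coherence does not provide. We use their test only as a screen, allow it to reject some inliers, and repeat it after projection. This removes the inradius condition. Our analysis also covers deterministic outliers, through Maurey's empirical method \cite{Pis}.

Algorithm 2 uses the scores of Coherence Pursuit \cite{CoP}. That method computes them from the full data, and its optional projection step keeps more than $r$ dimensions.

\subsection{Randomized approaches for Robust PCA}
The two designs, and the linear dependence test in step 2.3 of Algorithm 1, come from \cite{RA}. Li and Haupt \cite{LH,LH2} sketch matrices with few outliers; the subspace learning stage in \cite{LH} uses $\cO((r+\log K)\mu r\log r)$ observations. All of these guarantees rest on preserving the rank of $\m L$, which takes at least $r^2$ observations.

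It is known that sums over short cycles in a data matrix estimate spectral moments from very few rows \cite{LNW,KV}, and that a related statistic estimates explained variance from a number of samples near the square root of the dimension \cite{KV2}. Our score estimator is of this kind. What we add is a removal schedule that turns such estimates into an exact basis for inliers with any spectrum, together with a lower bound.

\section{Proposed Approach}
This section states the two algorithms and their guarantees. The supporting lemmas follow in Sections \ref{sec:a1} and \ref{sec:a2}, the lower bounds in Section \ref{sec:cx}, and all proofs in the appendix. Columns are always sampled uniformly without replacement and independently of $\bPhi$, so we assume $m_1\le N_2$. We write $\m y_i=\bPhi\m d_i$ and $\cV=\bPhi\,\cU$.

\subsection{Algorithm 1: fewer rows than sampled outliers}
The sample is divided into $t$ batches of $b$ columns, where
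\begin{equation}\label{eq:m1}
b=\lceil8\mu r\rceil,\qquad t=\lceil\log(r/\delta)\rceil,\qquad m_1=bt .
\end{equation}

\begin{algorithm}[h]
\caption{Subspace recovery by screening and projection}
\textbf{1. Data Sketching.} Sample $m_1$ columns, split them at random into $t$ batches of size $b$, and form their sketches $\m y_i$.

\textbf{2. Subspace Learning.} Start with $\cW=\{\m 0\}$. In each round, apply steps 2.1--2.3 to every batch separately, then apply 2.4.

\textbf{2.1} \emph{Projection.} Call $i$ active if $\m y_i\notin\cW$. Let $\m x_i$ be the projection of $\m y_i$ onto $\cW^\perp$, scaled to unit norm.

\textbf{2.2} \emph{Screening.} Keep an active $i$ if $\m x_i=\sum_{l\ne i}z_l\m x_l$ for some $\m z$ with $\|\m z\|_1\le\sqrt{2r}$, the sum running over the active columns of the batch.

\textbf{2.3} \emph{Dependence test.} Mark a kept $i$ if $\m x_i$ lies in the span of the other kept vectors of the batch.

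\textbf{2.4} \emph{Update.} If nothing is marked, stop. Otherwise enlarge $\cW$ by the sketches of the marked columns.

\textbf{Output:} $\cW$, and the set $T$ of sampled columns with $\m y_i\in\cW$.
\end{algorithm}

\noindent\emph{Insight:} Badly conditioned inliers may have only expensive representations, but fewer than $2j$ unit vectors in a $j$-dimensional space can be expensive at once. Every round therefore finds a fixed share of the missing dimensions. An outlier with a cheap representation is close to the span of $\cV$ and a few other outliers. The sketch thus has to preserve only small sets of outliers, rather than all the sampled ones jointly.

\begin{definition}
Let $0<\sigma\le1$ and $s=\lceil8r/\sigma^2\rceil$. An outlier $\m d_i$ has margin $\sigma$ if
\[
\dist\big(\m d_i,\ \cU+\spn\{\m d_l:l\in J\}\big)\ge\sigma\|\m d_i\|
\]
for every set $J$ of at most $s$ other outliers. Let $K_\sigma$ be the number of outliers without margin $\sigma$, and let $\kappa_\sigma=\mu rK_\sigma/N_2\le\kappa$.
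\end{definition}

Outliers without a margin are allowed. We ask of them only the independence assumed in \cite{RA}.

\begin{assumption}\label{as:ind}
Any $q=\lceil16\kappa_\sigma+\log(t/\delta)\rceil$ or fewer outliers without margin $\sigma$ are independent modulo $\cU$.
\end{assumption}

\begin{theorem}[Sufficient Condition, Algorithm 1 with RED]\label{thm:red}
Let $\m D$ follow Data Model 1 with coherence at most $\mu$, and let Assumption \ref{as:ind} hold for some $\sigma\in(0,1]$. Choose $m_1$ by \eqref{eq:m1}, and let $\bPhi$ satisfy \eqref{eq:JL} with
\begin{equation}\label{eq:red}
m_2\ge c\left[\kappa_\sigma+\frac r{\sigma^2}\log\Big(2+\frac\kappa r\Big)+\log\frac1\delta\right],
\end{equation}
where $c$ depends only on $f(1/4)$. With probability at least $1-4\delta$, Algorithm 1 returns $\cW=\cV$, this space has dimension $r$, and $T$ is the set of sampled inliers and spans $\cU$. If moreover $\bPhi$ is Gaussian or $m_2\ge c\log(K+1)$, then with probability at least $1-5\delta$ the outliers of $\m D$ are also exactly the columns with $\m y_i\notin\cW$.
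\end{theorem}

\begin{theorem}[Sufficient Condition, Algorithm 1 with RRD]\label{thm:rrd}
Let $\m D$ follow Data Model 1, where $\m L$ is fixed with coherence at most $\mu$ and the outlier entries are i.i.d.\ zero-mean Gaussian. Choose $m_1$ by \eqref{eq:m1}. Let $\bPhi$ select any $m_2$ distinct rows, independently of the outliers, with
\begin{equation}\label{eq:rrd}
m_2\ge c\left[r\log\Big(2+\frac\kappa r\Big)+\log\frac1\delta\right].
\end{equation}
With probability at least $1-2\delta$, $T$ is the set of sampled inliers and spans $\cU$, and the outliers of $\m D$ are exactly the columns with $\m y_i\notin\cW$.
\end{theorem}

\begin{remark}
The algorithm does not use $\sigma$. Taking $\sigma=1$ and using $r\log(2+\kappa/r)\le r+\kappa$ shows that $m_2=\cO(r+\kappa+\log(1/\delta))$ suffices with no margin at all. Our $q$ is at most the value $q\ge40\kappa\log(4r/\delta)$ of \cite[Theorem 1]{RA} as soon as $\kappa\ge1/10$. If all outliers have constant margin, then $m_2=\cO(r\log(2+\mu)+\log(1/\delta))$.
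\end{remark}

\begin{remark}
When $\dim\cV=r$, any $r$ members of $T$ with independent sketches form a basis of $\cU$. Row sampling may give $\dim\cV<r$. Theorem \ref{thm:rrd} remains valid in that case, but a basis is then extracted after the columns in $T$ are retrieved.
\end{remark}

\subsection{Algorithm 2: fewer rows than the rank}
Here the rows of $\bPhi$ are independent copies of a random vector $\bphi$ such that, for every column $\m d$ of $\m D$,
\begin{equation}\label{eq:mom}
\E\,\bphi\bphi^T=\m I,\qquad \E\big[(\bphi^T\m d)^2\bphi\bphi^T\big]\preceq\xi\|\m d\|^2\,\m I .
\end{equation}
For RED take $\bphi\sim\cN(\m 0,\m I)$. The second matrix is $\|\m d\|^2\m I+2\m d\m d^T$, so $\xi=3$. For RRD take $\bphi=\sqrt{N_1}\m e_a$ with $a$ uniform. The second matrix is diagonal with entries $N_1\m d(a)^2$, so $\xi=N_1\max_i\|\m d_i\|_\infty^2/\|\m d_i\|^2$. In all cases $\xi\ge1$.

\begin{assumption}\label{as:weak}
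(a) Every proper subspace of $\cU$ misses at least $\gamma N_2'$ inliers, where $\gamma>0$.\\
(b) If $\m d_i$ is an outlier and $l\neq i$, then $(\m d_i^T\m d_l)^2\le\|\m d_i\|^2\|\m d_l\|^2/(2m_1)$.
\end{assumption}

Part (a) holds with $\gamma=1/2$ if $N_2'\ge2r$ and the inliers are in general position, meaning that any $r$ of them are independent. It does not restrict their norms or singular values. Part (b) is used only for pairs of sampled columns. For these, Gaussian outliers satisfy it with probability at least $1-\delta$ once $N_1\ge4m_1\log(2m_1^2/\delta)$, because each squared cosine exceeds $\epsilon$ with probability at most $2e^{-\epsilon N_1/2}$.

Let $h=\lceil\log_2m_1\rceil$, let $\ell$ be the least odd integer with $\ell\ge8\log(m_1(h+1)/\delta)$, and put
\begin{equation}\label{eq:blocks}
\tau_k=2^{h-k},\qquad n_k=\left\lceil10^3\,\xi\sqrt{m_1/\tau_k}\right\rceil\quad(0\le k\le h),\qquad m_2=\ell\sum_{k=0}^hn_k .
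\end{equation}
The constants have not been optimized.

\begin{algorithm}[h]
\caption{Subspace recovery from estimated coherence scores}
\textbf{1. Data Sketching.} Sample $m_1$ columns and apply $\bPhi$. Divide the rows into groups $0,\dots,h$, where group $k$ consists of $\ell$ blocks of $n_k$ rows.

\textbf{2. Subspace Learning.}

\textbf{2.1} \emph{Scaling.} For each sampled $i$, average $(\bphi_a^T\m d_i)^2$ over each block of group $0$, and let $w_i$ be the median of the averages. Put $\m x_i=\m d_i/\sqrt{3w_i/2}$ (abort if $w_i=0$). The numbers $X_{ai}=\bphi_a^T\m x_i$ are available from the sketch.

\textbf{2.2} \emph{Removal.} Let $\cA_0$ be the sample. For $k=1,\dots,h$ and each $i\in\cA_{k-1}$, compute on each block of group $k$
\begin{equation}\label{eq:est}
\frac1{n_k(n_k-1)}\sum_{a\ne a'}X_{ai}X_{a'i}\sum_{l\in\cA_{k-1}\setminus\{i\}}X_{al}X_{a'l},
\end{equation}
and let $\hat\rho_i$ be the median of the $\ell$ values. Set $\cA_k=\{i\in\cA_{k-1}:\hat\rho_i\le3\tau_k/4\}$.

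\textbf{Output:} $T=\cA_0\setminus\cA_h$.
\end{algorithm}

\noindent\emph{Insight:} A typical correlation between inliers may be as small as $r^{-1/2}$, which far fewer than $r$ rows cannot resolve. The sum of many squared correlations is easier to estimate. Strongly correlated inliers inflate the variance of that estimate, so they are removed first, in rounds that need few rows.

\begin{theorem}[Sufficient Condition, Algorithm 2 with RED or RRD]\label{thm:sub}
Let $\m D$ follow Data Model 1 and Assumption \ref{as:weak}, let \eqref{eq:mom} hold, and let
\begin{equation}\label{eq:sub}
m_1\ge\frac c{\gamma p}\left(r\log\frac2\gamma+\log\frac1\delta\right).
\end{equation}
Then Algorithm 2 uses $m_2=\cO\big(\xi\sqrt{m_1}\log(m_1/\delta)\big)$ rows, and with probability at least $1-2\delta$ the set $T$ contains only inliers and spans $\cU$.
\end{theorem}

\begin{remark}
With RED and fixed $\gamma,p,\delta$, the sketch has $\cO(r)$ columns and $\cO(\sqrt r\log r)$ rows. For inliers in general position, any $r$ members of $T$ form a basis. The other columns of $\m D$ are not classified from this sketch; they can be compared with the basis once it is retrieved.
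\end{remark}

\section{Analysis of Algorithm 1}\label{sec:a1}
We first show that the sample is rich in inliers, then that the algorithm succeeds under a deterministic requirement on the sketch, and finally that both designs meet the requirement.

\subsection{Random column sampling}
\begin{lemma}\label{lm:rich}
Under \eqref{eq:m1}, with probability at least $1-\delta$, for every $j$, every subspace of $\cU$ of codimension $j$ misses at least $4jt$ sampled inliers.
\end{lemma}

\subsection{Screening and projection}
\begin{lemma}\label{lm:cheap}
Among any $2j$ vectors in a space of dimension $j\ge1$, one is a combination of the others with coefficients of $\ell_1$-norm at most $\sqrt{2j}$.
\end{lemma}

\begin{requirement}\label{req}
For some integer $s\ge1$ and some set of outliers, called exceptional, every batch satisfies the following.\\
1. The sketches of its exceptional outliers are independent modulo $\cV$.\\
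2. For each of its remaining outliers $i$ and each set $J$ of at most $s$ other outliers of the batch,
\begin{equation}\label{eq:req}
\dist\big(\m y_i,\ \cV+\spn\{\m y_l:l\in J\}\big)^2>\frac{2r}s\|\m y_i\|^2 .
\end{equation}
\end{requirement}

The requirement does not involve $\cW$, so one sketch serves all rounds.

\begin{lemma}\label{lm:det}
If Requirement \ref{req} and the conclusion of Lemma \ref{lm:rich} hold, then Algorithm 1 stops after $\cO(\log2r)$ rounds with $\cW=\cV$, and $T$ is the set of sampled inliers and spans $\cU$.
\end{lemma}

\subsection{Row compression}
\begin{lemma}\label{lm:red}
In the setting of Theorem \ref{thm:red}, with probability at least $1-3\delta$, Requirement \ref{req} holds and $\dim\cV=r$.
\end{lemma}

\begin{lemma}\label{lm:rrd}
In the setting of Theorem \ref{thm:rrd}, Requirement \ref{req} holds with probability at least $1-\delta$.
\end{lemma}

\section{Analysis of Algorithm 2}\label{sec:a2}
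The first lemma controls the estimator \eqref{eq:est}. The second shows that few sampled inliers are left behind, and the third that they can be spared.

\begin{lemma}\label{lm:var}
Let $\m x$ be a multiple of a column of $\m D$ with $\|\m x\|\le1$. Let $\m A\succeq0$, $\rho=\m x^T\m A\m x$ and $F=\|\m A\|_F$. For $n\ge2$ independent rows satisfying \eqref{eq:mom}, the statistic
\[
\frac1{n(n-1)}\sum_{a\neq a'}(\bphi_a^T\m x)(\bphi_{a'}^T\m x)\,\bphi_a^T\m A\bphi_{a'}
\]
has mean $\rho$ and variance at most $4\xi F\rho/n+4\xi^2F^2/n^2$.
\end{lemma}

\begin{lemma}\label{lm:peel}
Fix a sample on which Assumption \ref{as:weak}(b) holds. With probability at least $1-\delta$ over $\bPhi$, the set $T$ contains no outlier and omits at most $8r$ sampled inliers.
\end{lemma}

\begin{lemma}\label{lm:spread}
Under Assumption \ref{as:weak}(a) and \eqref{eq:sub}, with probability at least $1-\delta$, the sampled inliers still span $\cU$ after any $8r$ or fewer of them are deleted.
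\end{lemma}

\section{Lower Bounds and Complexity Analysis}\label{sec:cx}
\subsection{Necessary sketch sizes}
If only coherence is assumed of the inliers, both dimensions of the sketch are constrained.

\begin{theorem}[Necessary Condition, coherence only]\label{thm:low1}
Let $N_1>r\ge9$, $\mu\ge8/p$, $\kappa\ge6$ and $\mu r\log r\le N_2\le\mu r^2/6$. Consider any method that chooses $m_1$ columns and $\bPhi\in\R^{m_2\times N_1}$ independently of the data, and names some of the chosen columns after seeing the sketch. Suppose that
\[
m_1\le\tfrac1{24}\,\mu r\log r\qquad\text{or}\qquad m_2\le r/2 .
\]
Then there is an $\m L$ of coherence at most $\mu$ for which, with $K$ standard Gaussian outliers, the span of the named columns equals $\cU$ with probability at most $2/5$.
\end{theorem}

A guarantee that does not depend on $N_2$ therefore needs order $\mu r^2\log r$ observations. For fixed $\delta$, Theorem \ref{thm:rrd} is within a factor $\cO(\log(2+\kappa/r))$ of this, and within a constant factor when $\kappa=\cO(r)$. The same applies to Theorem \ref{thm:red} for outliers of margin $1/2$, since Gaussian outliers have this margin with probability tending to one as $N_1\to\infty$. The theorem also shows that Assumption \ref{as:weak}(a) cannot be replaced by bounded coherence.

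The next bound allows a different sketching matrix for each column.

\begin{theorem}[Necessary Condition, general position]\label{thm:low2}
Let $N_1>r\ge9$ and $p\le1/2$, and let $\m G\in\R^{N_1\times r}$ be standard Gaussian. Independently, let each column be an inlier $\m G\m v_i$ with $\m v_i\sim\cN(\m 0,\m I/r)$ with probability $p$, and a standard Gaussian outlier otherwise. A method observes $\bPhi_i\m d_i$ for all $i$, where the matrices $\bPhi_i$ are independent of the data and have at most $r^{3/2}/(100p)$ rows in total. It then names $r$ distinct columns. The probability that all of them are inliers is at most $1/3$.
\end{theorem}

For large $N_1$ and $N_2$, this model satisfies the hypotheses of Theorem \ref{thm:sub} on the sample with high probability. For constant $p$, the exponent $3/2$ is thus optimal among non-adaptive column-wise sketches.

Two gaps remain. We do not know whether a sketch nearly linear in $\mu$ can be decoded in polynomial time for independent outliers with no margin. Also, Theorems \ref{thm:sub} and \ref{thm:low2} differ by a factor $p^{-1/2}$ besides the logarithm.

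\subsection{Computational complexity analysis}
Algorithm 1 solves $\cO(m_1\log2r)$ linear programs with $\cO(m_2+b)$ constraints and $\cO(b)$ variables, and as many linear systems. In Algorithm 2, all values \eqref{eq:est} of one block follow from the $n_k\times n_k$ Gram matrix of its rows, restricted to $\cA_{k-1}$, in $\cO(n_k^2m_1)$ operations. The total is $\cO(\xi^2m_1^2\log(m_1/\delta))$. With RED and fixed $\gamma,p,\delta$ this is $\cO(r^2\log r)$, whereas the decoding cost reported in \cite{RA} is at least cubic in $r$. Forming the sketch costs $\cO(m_1m_2N_1)$ with RED and $m_1m_2$ entry reads with RRD.

\section{Appendix}
Two standard facts are used repeatedly. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial, so the usual Chernoff bounds apply \cite[Theorem 4]{Hoe63}. Also, since $(\lambda/n)^l\le(1+\lambda/n)^n$ for $0\le l\le n$ and $\lambda\ge0$,
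\begin{equation}\label{eq:count}
\sum_{l=0}^n\frac{\lambda^l}{l!}\le\big[e(1+\lambda/n)\big]^n .
\end{equation}

\smallbreak\noindent\textbf{Proof of Lemma \ref{lm:rich}}\\
We use the matrix Chernoff bound \cite[Theorem 2.2]{Tropp}. It states that if $\m S$ is the sum of a uniform sample without replacement from a finite family of positive semidefinite $r\times r$ matrices of norm at most $B$, and $\E\m S=\lambda\m I$, then $\m S\succeq(\lambda/2)\m I$ except with probability $re^{-\lambda/(8B)}$.

Apply it to the matrices $\m v_i\m v_i^T$, where $\m v_i=\m V^T\m e_i$. Here $\lambda=m_1/N_2$ and $B=\mu r/N_2$, so the failure probability is at most $re^{-t}\le\delta$. An inlier equals $\m U\m\Sigma\m v_i$, and $\m v_i=\m 0$ for an outlier. Through $\m U\m\Sigma$, a subspace of $\cU$ of codimension $j$ corresponds to a subspace of $\R^r$. Let $\m\Pi$ project onto its $j$-dimensional orthogonal complement. Summing over the sample,
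\[
\sum_i\|\m\Pi\m v_i\|^2=\tr(\m\Pi\m S)\ge\frac{jm_1}{2N_2}.
\]
Only inliers outside the subspace contribute, each at most $\mu r/N_2$. There are therefore at least $jm_1/(2\mu r)\ge4jt$ of them.

\smallbreak\noindent\textbf{Proof of Lemma \ref{lm:cheap}}\\
The linear relations among the vectors form a subspace of $\R^{2j}$ of dimension at least $j$. The orthogonal projection $\m P$ onto it has a diagonal entry $P_{ii}\ge1/2$. The relation $\m P\m e_i/P_{ii}$ has $i$th entry $1$ and squared norm $1/P_{ii}\le2$. Its other entries have Euclidean norm at most $1$, hence $\ell_1$-norm at most $\sqrt{2j}$.

\smallbreak\noindent\textbf{Proof of Lemma \ref{lm:det}}\\
Suppose a round starts with $\cW\subseteq\cV$, as the first one does. Let $\m Q$ project onto $\cV^\perp$. For active $l$ we have $\m Q\m x_l=\m Q\m y_l/\dist(\m y_l,\cW)$. This vector has norm at most $1$ and vanishes for inliers.

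\emph{No outlier is marked.} Let $i$ be a kept outlier, with coefficients $\m z$ as in step 2.2. Consider a random vector that equals $\sqrt{2r}\,\mathrm{sign}(z_l)\m Q\m x_l$ with probability $|z_l|/\sqrt{2r}$ for each active outlier $l\ne i$ of the batch, and is zero otherwise. Its mean is $\m Q\m x_i$ and its squared norm is at most $2r$. The average of $s$ independent copies has expected squared distance at most $2r/s$ from $\m Q\m x_i$. Hence some set $J$ of at most $s$ other outliers satisfies
\[
\dist\big(\m Q\m x_i,\ \spn\{\m Q\m y_l:l\in J\}\big)^2\le2r/s .
\]
Multiplying by $\dist(\m y_i,\cW)^2\le\|\m y_i\|^2$ shows that \eqref{eq:req} fails. Thus all kept outliers are exceptional. If one were marked, applying $\m Q$ to its representation in step 2.3 would contradict part 1 of Requirement \ref{req}. So $\cW\subseteq\cV$ still holds after the round.

\emph{Progress.} Let $j\ge1$ and $j'$ be the codimensions of $\cW$ in $\cV$ before and after the round. The vectors $\m x_i$ of the active inliers lie in the $j$-dimensional space $\cV\cap\cW^\perp$. By Lemma \ref{lm:cheap}, at most $2j-1$ of them per batch fail step 2.2. Those that are kept but not marked are linearly independent, so there are at most $j$ per batch. Hence fewer than $3jt$ sampled inliers have sketches outside the updated $\cW$. The preimage of the updated $\cW$ in $\cU$ has codimension $j'$, whether or not $\bPhi$ is injective on $\cU$. Lemma \ref{lm:rich} gives $4j't<3jt$.

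Thus $j'<3j/4$, and $\cW=\cV$ after $\cO(\log2r)$ rounds. The following round marks nothing. By Requirement \ref{req}, with $J=\emptyset$ in part 2, no sampled outlier has its sketch in $\cV$. So $T$ is the set of sampled inliers, which spans $\cU$ by Lemma \ref{lm:rich}.

\smallbreak\noindent\textbf{Proof of Lemma \ref{lm:red}}\\
Take $s=\lceil8r/\sigma^2\rceil$, and call the outliers without margin $\sigma$ exceptional. The unit sphere of a fixed $n$-dimensional subspace has a $1/4$-net of size at most $9^n$, and the norm of a quadratic form is at most twice its largest absolute value on the net \cite[Lemmas 5.2 and 5.4]{Ver}. So \eqref{eq:JL} gives
\begin{equation}\label{eq:emb}
\tfrac12\|\m v\|^2\le\|\bPhi\m v\|^2\le\tfrac32\|\m v\|^2
\end{equation}
throughout the subspace, except with probability $2\cdot9^ne^{-m_2f(1/4)}$.

\emph{Part 1.} Since $b\le9\mu r$, the number $Z$ of exceptional outliers in a batch has mean at most $9\kappa_\sigma$. Thus $\E e^Z\le e^{9(e-1)\kappa_\sigma}\le e^{16\kappa_\sigma}$ and $\mathbb P(Z>q)\le\delta/t$. Except with probability $\delta$, every batch has $Z\le q$. For each batch, apply \eqref{eq:emb} to the span of $\cU$ and its exceptional outliers. The total failure probability is at most $2t\,9^{r+q}e^{-m_2f(1/4)}$, which is at most $\delta$ by \eqref{eq:red} and $t\le r/\delta$. Injectivity on these spaces gives $\dim\cV=r$ and, by Assumption \ref{as:ind}, part 1.

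\emph{Part 2.} A batch contains in expectation at most $\binom Kl(b/N_2)^l\le(9\kappa)^l/l!$ sets of $l$ outliers. By \eqref{eq:count}, the expected number of pairs $(i,J)$ in part 2, over all batches, is at most
\begin{equation}\label{eq:pairs}
H=t(s+1)\Big[e\Big(1+\frac{9\kappa}{s+1}\Big)\Big]^{s+1},\qquad\text{and}\qquad\log H=\cO\Big(s\log\Big(2+\frac\kappa r\Big)+\log\frac1\delta\Big).
\end{equation}
As $\bPhi$ is independent of the sample, \eqref{eq:emb} holds on $\cU+\spn\{\m d_l:l\in J\cup\{i\}\}$ for all these pairs, except with probability $2H\,9^{r+s+1}e^{-m_2f(1/4)}\le\delta$. The left side of \eqref{eq:req} is then at least $\sigma^2\|\m d_i\|^2/2\ge\sigma^2\|\m y_i\|^2/3$. Since $\m y_i\ne\m 0$ and $2r/s\le\sigma^2/4$, part 2 follows.

\smallbreak\noindent\textbf{Proof of Lemma \ref{lm:rrd}}\\
Take $s=8r$ and no exceptional outliers, and rescale to unit variance. Given the sampled rows and columns, $\cV$ is fixed and the sketched outliers are independent $\cN(\m 0,\m I)$ vectors. We may assume $m_2\ge36r$. For a pair $(i,J)$, the subspace in \eqref{eq:req} is independent of $\m y_i$ and has dimension at most $9r\le m_2/4$. Given that subspace, the squared distance is $\chi^2$ with at least $3m_2/4$ degrees of freedom. By the $\chi^2$ tail bounds it exceeds $m_2/2$, and $\|\m y_i\|^2<2m_2$, except with probability $2e^{-c_0m_2}$ for an absolute $c_0>0$. These two inequalities imply \eqref{eq:req}, as $2r/s=1/4$. By \eqref{eq:pairs} and \eqref{eq:rrd}, the total failure probability is at most $2He^{-c_0m_2}\le\delta$.

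\smallbreak\noindent\textbf{Proof of Lemma \ref{lm:var}}\\
For two independent rows let $\omega=(\bphi^T\m x)(\bphi'^T\m x)\,\bphi^T\m A\bphi'$, and put $\m M=\E[(\bphi^T\m x)^2\bphi\bphi^T]\preceq\xi\m I$. Then $\E[\omega\mid\bphi]=(\bphi^T\m x)(\bphi^T\m A\m x)$ and $\E\omega=\rho$. Moreover,
\begin{align*}
\zeta_1&:=\mathrm{Var}\big(\E[\omega\mid\bphi]\big)\le\m x^T\m A\m M\m A\m x\le\xi\|\m A\|\rho\le\xi F\rho,\\
\zeta_2&:=\mathrm{Var}(\omega)\le\tr(\m A\m M\m A\m M)=\|\m M^{1/2}\m A\m M^{1/2}\|_F^2\le\xi^2F^2 .
\end{align*}
The variance of a U-statistic of order two is $\big(4(n-2)\zeta_1+2\zeta_2\big)/\big(n(n-1)\big)$ \cite{Hoe48}, which is at most $4\zeta_1/n+4\zeta_2/n^2$.

\smallbreak\noindent\textbf{Proof of Lemma \ref{lm:peel}}\\
If each of $\ell$ independent estimates misses an interval with probability at most $1/4$, Hoeffding's inequality shows that their median misses it with probability at most $e^{-\ell/8}\le\delta/(m_1(h+1))$. We use this at most $m_1(h+1)$ times, each time conditionally on the earlier groups of rows and on the success of the earlier estimates.

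By \eqref{eq:mom}, a block average in step 2.1 has mean $\|\m d_i\|^2$ and variance at most $\xi\|\m d_i\|^4/n_0$. Since $n_0\ge700\xi$, Chebyshev's inequality and the median bound give $w_i/\|\m d_i\|^2\in[2/3,4/3]$. Hence $1/2\le\|\m x_i\|^2\le1$.

Define $\rho_i(\cA)=\sum_{l\in\cA\setminus\{i\}}(\m x_i^T\m x_l)^2$. We show by induction that $\cA_k$ contains all sampled outliers and that
\begin{equation}\label{eq:inv}
\rho_i(\cA_k)\le\tau_k\qquad\text{for all }i\in\cA_k .
\end{equation}
This holds for $k=0$, because $\tau_0\ge m_1$. In round $k$, apply Lemma \ref{lm:var} to $\m x_i$ and $\m A=\sum_{l\in\cA_{k-1}\setminus\{i\}}\m x_l\m x_l^T$. The induction hypothesis gives $\rho=\rho_i(\cA_{k-1})\le2\tau_k$ and
\[
F^2\le\sum_{l,l'\in\cA_{k-1}}(\m x_l^T\m x_{l'})^2\le m_1(1+2\tau_k)\le3m_1\tau_k .
\]
Thus $u:=\xi F/(n_k\tau_k)\le\sqrt3/10^3$, and the variance of \eqref{eq:est} is at most $(8u+4u^2)\tau_k^2\le\tau_k^2/64$. Chebyshev's inequality and the median bound give $|\hat\rho_i-\rho|\le\tau_k/4$. A retained column therefore has $\rho_i(\cA_k)\le\rho\le\tau_k$. A removed column has $\rho>\tau_k/2\ge1/2$, which is impossible for an outlier by Assumption \ref{as:weak}(b). This completes the induction.

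Let $n$ inliers remain in $\cA_h$, and let $\m S$ be the sum of their matrices $\m x_i\m x_i^T$. By \eqref{eq:inv} and $\tau_h=1$, we have $\|\m S\|_F^2\le2n$. Since $\m S$ has rank at most $r$, also $\|\m S\|_F^2\ge(\tr\m S)^2/r\ge n^2/(4r)$, as in the Welch bound \cite{Welch}. So $n\le8r$.

\smallbreak\noindent\textbf{Proof of Lemma \ref{lm:spread}}\\
Put $\lambda=pm_1$. By \eqref{eq:sub}, $m_1\ge2r$ and $\gamma\lambda/4\ge8r$. If the conclusion fails, there is a set $J$ of $j<r$ sampled inliers whose span misses at most $8r$ sampled inliers. A fixed set $J$ of $j$ inliers is sampled with probability at most $(m_1/N_2)^j$. Given this, the number of sampled inliers outside its span is hypergeometric with mean at least $(m_1-j)\gamma p\ge\gamma\lambda/2$. It is at most $8r$ with probability at most $e^{-\gamma\lambda/16}$. By \eqref{eq:count}, the failure probability is at most
\[
\sum_{j<r}\frac{\lambda^j}{j!}\,e^{-\gamma\lambda/16}\le\big[e(1+\lambda/r)\big]^re^{-\gamma\lambda/16}.
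\]
For large $c$, \eqref{eq:sub} makes both $r(1+\log(1+\lambda/r))$ and $\log(1/\delta)$ at most $\gamma\lambda/32$. The bound is then at most $\delta$.

\smallbreak\noindent\textbf{Proof of Theorem \ref{thm:red}}\\
Lemmas \ref{lm:rich}, \ref{lm:det} and \ref{lm:red} give the first assertion. For the second, it is enough that $\bPhi$ be injective on $\cU+\spn\{\m d_i\}$ for every outlier $i$. For Gaussian $\bPhi$ this holds almost surely, as $m_2>r$. In the other case, by \eqref{eq:emb}, it fails with probability at most $2K\,9^{r+1}e^{-m_2f(1/4)}\le\delta$.

\smallbreak\noindent\textbf{Proof of Theorem \ref{thm:rrd}}\\
Combine Lemmas \ref{lm:rich}, \ref{lm:det} and \ref{lm:rrd}. Since $m_2>r\ge\dim\cV$, almost surely no outlier of $\m D$ has its sketch in $\cV$.

\smallbreak\noindent\textbf{Proof of Theorem \ref{thm:sub}}\\
Correctness follows from Lemmas \ref{lm:peel} and \ref{lm:spread}. The bound on $m_2$ follows from \eqref{eq:blocks} and $\sum_k\tau_k^{-1/2}<4$.

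\smallbreak\noindent\textbf{Proof of Theorem \ref{thm:low1}}\\
Put $k=\lceil2N_2/(\mu r)\rceil\le3N_2/(\mu r)$. The hypotheses give
\[
k\le r/2,\qquad rk\le N_2'/2,\qquad K\ge2k,\qquad 1/k\le\mu r/(2N_2).
\]
In each case we construct a random instance, with its columns in uniformly random order, and bound the average success probability. A fixed $\m L$ then exists by averaging.

\emph{Few columns.} Take $r$ orthonormal vectors. Repeat each of the first $r-1$ exactly $k$ times, and fill the remaining inlier positions with the last. All leverage scores are at most $1/k$. Since $m_1\le N_2/24$, a given one of the $r-1$ classes is absent from the chosen columns with probability
\[
\theta=\prod_{a=0}^{k-1}\Big(1-\frac{m_1}{N_2-a}\Big)\ge\Big(1-\frac{2m_1}{N_2}\Big)^k\ge e^{-4km_1/N_2}\ge r^{-1/2}.
\]
Two given classes are both absent with probability at most $\theta^2$, since the factors in the product decrease with $a$. The number of absent classes thus has variance at most its mean. By Chebyshev's inequality it is zero with probability at most $\sqrt r/(r-1)\le3/8$. Success requires it to be zero.

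\emph{Few rows.} Let $\m G\in\R^{N_1\times(r-k)}$ and $\m g_1,\dots,\m g_k$ be independent and standard Gaussian, and put $\m H=[\m g_2-\m g_1,\dots,\m g_k-\m g_1]$. Consider the matrices in $\R^{(r-1)\times(N_2'-k)}$ of full row rank with all leverage scores below $\mu r/(2N_2)$. They form an open set. It is non-empty, since an equal-norm tight frame has scores $(r-1)/(N_2'-k)<2r/(pN_2)\le\mu r/(4N_2)$. Draw $\m Z$ independently from a density on this set. Let $\m Z_1$ be its first $r-k$ rows and $\m Z_2$ the other $k-1$. For a large number $\Lambda$, the inliers are the \emph{hidden} columns $\m g_1,\dots,\m g_k$ and the \emph{ordinary} columns
\[
\Lambda^2\m G\m Z_1+\Lambda\m H\m Z_2 .
\]
In the basis $[\Lambda^2\m G,\ \Lambda\m H,\ \m g_1]$ of $\cU$, their coefficient matrix tends, as $\Lambda\to\infty$, to the block diagonal matrix with blocks $\m Z$ and $\m 1_k^T$. Leverage scores depend only on the row space and are continuous at matrices of full row rank. The coherence is therefore at most $\mu$ with probability $1-o(1)$.

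Delete redundant rows of $\bPhi$. Since $m_2\le r-k$, the matrix $\bPhi\m G$ almost surely has a right inverse $\m R$. The sketch of the ordinary columns equals
\[
\Lambda^2\bPhi\m G\big(\m Z_1+\Lambda^{-1}\m R\bPhi\m H\m Z_2\big).
\]
Given all the other random variables, $\m Z_1$ has a density. Translation is continuous in $L^1$, so by dominated convergence, dropping the second term changes the joint law of the column labels and the observations by $o(1)$ in total variation.

After this change, the ordinary sketches do not involve the $\m g_i$. Even given the positions of the ordinary columns, the other $K+k$ columns are i.i.d.\ Gaussian, and the hidden ones form a uniform $k$-subset independent of the observations. The ordinary columns span only $r-1$ dimensions. A successful method must therefore name a column that is not ordinary, and the first such column must be hidden. This has probability at most $k/(K+k)\le1/3$. Conditionally on coherence at most $\mu$, the success probability is thus at most $1/3+o(1)$, which is below $2/5$ for large $\Lambda$.

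\smallbreak\noindent\textbf{Proof of Theorem \ref{thm:low2}}\\
Condition on the randomness of the method. We may assume that $\bPhi_i$ has $n_i$ orthonormal rows, and we reveal $\m G$ to the decoder. Call column $i$ heavy if $n_i>\sqrt r$, and light otherwise. There are at most $r/(100p)$ heavy columns. By Markov's inequality, they include $r/2$ or more inliers with probability at most $1/50$.

Consider a light column with $n=n_i\ge1$. Given $\m G$, its sketch is $\cN(\m 0,\m I_n)$ if it is an outlier and $\cN(\m 0,\m W)$ if it is an inlier, where $\m W=\bPhi_i\m G\m G^T\bPhi_i^T/r$. We have $\E\tr\m W=n$, and the Wishart determinant $\det(r\m W)$ is distributed as a product of variables $\chi^2_{r-a}$, $0\le a<n$. Using Jensen's inequality, $\E[1/\chi^2_d]=1/(d-2)$ and $n+1\le r/2$,
\[
\E\,\mathrm{KL}\big(\cN(\m 0,\m W)\,\|\,\cN(\m 0,\m I_n)\big)=-\frac12\E\log\det\m W\le\frac12\sum_{a=0}^{n-1}\log\frac r{r-a-2}\le\sum_{a=0}^{n-1}\frac{a+2}r\le\frac{2n^2}r .
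\]
The mutual information between a label and its sketch is at most the average divergence of the conditional laws from any fixed law. Given $\m G$, it is therefore at most $2pn_i^2/r$ on average. The columns are independent given $\m G$, and $\m G$ is independent of the labels. So the mutual information $I$ between the light labels and everything the decoder sees satisfies
\[
I\le\sum_{i\text{ light}}\frac{2pn_i^2}r\le\frac{2p}{\sqrt r}\sum_in_i\le\frac r{50}.
\]
Let $\mathcal E$ be the event that at least $r/2$ light columns are named and all of them are inliers. If the light labels were independent of what the decoder sees, $\mathcal E$ would have probability at most $p^{r/2}\le2^{-r/2}$. Data processing applied to the indicator of $\mathcal E$ gives $\mathbb P(\mathcal E)\,(r/2)\log2\le I+\log2$. Hence $\mathbb P(\mathcal E)\le0.06+2/r$. Success requires either $\mathcal E$ or at least $r/2$ heavy inliers, so it has probability at most $0.08+2/9<1/3$.

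\end{document}
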